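\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fol}{Corollary}
\newtheorem{bem}{Remark}

\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
\Large
\textbf{Sharp \textit{D}-efficiency bounds for group-wise optimization in compound design problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a convex differentiable criterion, $s$ approximate designs are jointly optimal if none of them can be improved alone. We determine how stable this equivalence is when the information matrix is a sum of $s$ concave contributions, as in multiple-group mixed models. If the joint \textit{D}-efficiency is $e$, the product of the group-wise \textit{D}-efficiencies is at most $4e/(1+e)^2$, and this bound is attained. If the designs are optimized exactly, one after another, the worst \textit{D}-efficiency after $k$ cycles, over all models, dimensions and non-singular starting designs, is $\exp(-\Theta(s/k))$ for all $s\geq2$ and $k\geq1$. For $s\geq3$ and $k\geq s^2$ this rate already occurs in straight line regression with a random intercept. No bounds of this kind exist for the \textit{A}-criterion.
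\end{abstract}

\section{Introduction}

This work is concerned with design problems in which $s$ approximate designs, one for each group of observational units, enter a single criterion. \citet{prus} proved equivalence theorems for such compound problems and applied them to multiple-group random coefficient regression (RCR) models. By these theorems, if the criterion is convex and differentiable, the group-designs are jointly optimal exactly when each of them is optimal given the others. Thus one compound problem reduces to $s$ one-design problems. The theorems do not say what happens if the group-designs are only nearly optimal, or if each was optimal at the moment when it was computed. Computation was left open in \citet{prus}. Later \citet{prusfilova} gave invariance results and adapted a search algorithm for exact designs.

Here we show how far the reduction can be carried. For the \textit{D}-criterion we assume only that the information matrix is a sum of $s$ matrix-concave contributions and that the optima are attained. We obtain the best possible bound on the joint efficiency in terms of the product of the group-wise efficiencies. We then count the exact one-design optimizations needed to reach efficiency $\exp(-\varepsilon)$ for small $\varepsilon$. From a starting design of efficiency at least $\exp(-1)$, the greedy order needs $O(s/\varepsilon)$ of them, and no order does better in the worst case. The cyclic order needs $\Theta(s^2/\varepsilon)$. More precisely, from any non-singular start, $k$ cycles give efficiency at least $\exp(-3(s-1)/(k+1))$, and the exponent is optimal up to an absolute factor for all $s\geq2$ and $k\geq1$. In particular, the efficiency after any fixed number of cycles can be exponentially small in $s$. The general lower bounds use multi-response models with group-specific regression functions, in part with many parameters. For $s\geq3$ and $k\geq s^2$, however, the random intercept example of \citet{prus} with $s$ identical groups is enough. For the \textit{A}-criterion and the other criteria $\phi_q$, $0<q<\infty$, of \citet{kiefer} no model-independent bounds exist.

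For a single design, monotone algorithms and data-independent complexity bounds are known (see e.\,g. \citealp{yyu}, and \citealp{khachiyan}). The closest results for several blocks come from optimization and information theory. Cyclic block maximization of a log-determinant is the iterative water-filling method of \citet{yu}, who bounded the error after the first cycle from a zero start. \citet{hong} proved the rate $O(1/k)$ for exact cyclic block minimization, including that method. Their constants depend on the problem data, as do those for coordinate gradient methods in \citet{nesterov}, \citet{beck} and \citet{kamri}. \citet{sunye} showed that on quadratic functions of $s$ variables the cyclic order can be slower than the random order by a factor of order $s^2$, measured in terms of condition numbers. Our upper bounds contain no Lipschitz constant, condition number or dimension, and in this sense the gap between the two orders is of order $s$.

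Section~2 contains the efficiency bounds for compound problems. Matching worst cases in multiple-group RCR models are constructed in Section~3. Section~4 treats straight line regression, and Section~5 names some open questions.

\section{Efficiency Bounds for Compound Design Problems}

Let $s\geq2$, let $\Xi_i$ be the set of approximate designs on a region $\mathcal{X}_i$, and write $\bxi=(\xi_1,\dots,\xi_s)$ with $\xi_i\in\Xi_i$. Group $i$ contributes a positive semi-definite $p\times p$ matrix $\mb{J}_i(\xi_i)$. We assume concavity in Loewner ordering,
\begin{equation}\label{conc}
\mb{J}_i((1-t)\xi_i+t\zeta)\geq(1-t)\mb{J}_i(\xi_i)+t\,\mb{J}_i(\zeta),\qquad \xi_i,\zeta\in\Xi_i,\quad t\in[0,1],
\end{equation}
and we assume that all maxima below are attained. The information matrix is $\mb{J}(\bxi)=\sum_{i=1}^s\mb{J}_i(\xi_i)$, and a \textit{D}-optimal $\bxi^*$ maximizes its determinant. We call $\bxi$ non-singular if $\mb{J}(\bxi)$ is. For such $\bxi$ the joint and the group-wise efficiencies are
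\begin{equation*}
\eff(\bxi)=\left(\frac{\det\mb{J}(\bxi)}{\det\mb{J}(\bxi^*)}\right)^{1/p},\qquad
\eff_i(\bxi)=\left(\frac{\det\mb{J}(\bxi)}{\max_{\zeta\in\Xi_i}\det\mb{J}(\xi_1,\dots,\xi_{i-1},\zeta,\xi_{i+1},\dots,\xi_s)}\right)^{1/p}.
\end{equation*}
We put $\loss(\bxi)=-\ln\eff(\bxi)$ and $F(\mb{A})=p^{-1}\ln\det\mb{A}$. A \textit{step} in group $i$ replaces $\xi_i$ by any maximizer $\zeta$ in the definition of $\eff_i$. A \textit{cycle} consists of one step in each of the groups $1,\dots,s$, in this order.

Both subsections use the well-known submodularity of the log-determinant.

\begin{lem}\label{sub}
If $\mb{A}$ is positive definite, $\mb{B}\geq\mb{A}$ and $\mb{C}\geq0$, then $F(\mb{B}+\mb{C})-F(\mb{B})\leq F(\mb{A}+\mb{C})-F(\mb{A})$.
\end{lem}
\begin{proof}
We have $F(\mb{A}+\mb{C})-F(\mb{A})=F(\I_p+\mb{C}^{1/2}\mb{A}^{-1}\mb{C}^{1/2})$ and $\mb{B}^{-1}\leq\mb{A}^{-1}$.
\end{proof}

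\subsection{Bound based on group-wise efficiencies}

\begin{thm}\label{prod}
\begin{enumerate}
\item[a)] Every non-singular $\bxi$ satisfies
\begin{equation}\label{main}
P:=\prod_{i=1}^s\eff_i(\bxi)\leq\frac{4\eff(\bxi)}{(1+\eff(\bxi))^2},\qquad\text{that is,}\qquad \eff(\bxi)\geq\frac{1-\sqrt{1-P}}{1+\sqrt{1-P}}.
\end{equation}
\item[b)] For all $s\geq2$ and $e\in(0,1]$ there are a problem with $p=s$ and a design $\bxi$ with $\eff(\bxi)=e$ and $\eff_1(\bxi)=\dots=\eff_s(\bxi)$ for which equality holds in \eqref{main}.
\end{enumerate}
\end{thm}
\begin{proof}
a) Put $e=\eff(\bxi)$, $\mb{A}_i=\mb{J}_i(\xi_i)$, $\mb{B}_i=\mb{J}_i(\xi_i^*)$, $\mb{A}=\mb{J}(\bxi)$ and $\mb{B}=\mb{J}(\bxi^*)$. For $0\leq t<1$ condition \eqref{conc} gives
\begin{equation*}
-\ln\eff_i(\bxi)\geq F(\mb{A}-t\mb{A}_i+t\mb{B}_i)-F(\mb{A}).
\end{equation*}
We bound the effects of adding $t\mb{B}_i$ and of removing $t\mb{A}_i$ by two telescoping sums, a device used by \citet{vetta} for games with submodular welfare. By Lemma~\ref{sub},
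\begin{align*}
F(\mb{A}-t\mb{A}_i+t\mb{B}_i)-F(\mb{A}-t\mb{A}_i)&\geq F\Big(\mb{A}+t\sum_{j\leq i}\mb{B}_j\Big)-F\Big(\mb{A}+t\sum_{j<i}\mb{B}_j\Big),\\
F(\mb{A}-t\mb{A}_i)-F(\mb{A})&\geq F\Big(\mb{A}-t\sum_{j\leq i}\mb{A}_j\Big)-F\Big(\mb{A}-t\sum_{j<i}\mb{A}_j\Big).
\end{align*}
All arguments of $F$ are at least $(1-t)\mb{A}$ and hence positive definite. We add these inequalities over $i$ and apply Minkowski's determinant inequality:
\begin{equation*}
-\ln P\geq F(\mb{A}+t\mb{B})-F(\mb{A})+\ln(1-t)\geq\ln\big((1+t/e)(1-t)\big).
\end{equation*}
The choice $t=(1-e)/2$ yields $1/P\geq(1+e)^2/(4e)$. This is the same as $\sqrt{1-P}\geq(1-e)/(1+e)$, which gives the second form of \eqref{main}.

b) Let $\mathcal{X}_i=\{0,1\}$, let $w_i$ be the weight of the point $1$, and let
\begin{equation*}
\mb{J}_i=(1-w_i)\,\mb{e}_i\mb{e}_i^\top+(w_i/e)\,\mb{e}_{i+1}\mb{e}_{i+1}^\top,
\end{equation*}
where $\mb{e}_1,\dots,\mb{e}_s$ are the unit vectors and $\mb{e}_{s+1}=\mb{e}_1$. Every design has $(\det\mb{J})^{1/s}\leq\tr(\mb{J})/s\leq1/e$, with equality if all $w_i=1$. The design $\bxi$ with all $w_i=0$ has $\mb{J}(\bxi)=\I_s$. Hence $\eff(\bxi)=e$ and
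\begin{equation*}
\eff_i(\bxi)^{-s}=\max_{0\leq w\leq1}(1-w)(1+w/e)=\frac{(1+e)^2}{4e}.\qedhere
\end{equation*}
\end{proof}

For $P=1$ we recover, for the \textit{D}-criterion, the equivalence of group-wise and joint optimality in \citet{prus}. If all group-wise efficiencies are at least $1-\alpha$, then $\eff(\bxi)\geq1-2\sqrt{s\alpha}$. By part b), the term $2\sqrt{s\alpha}$ is asymptotically exact as $\alpha\to0$.

A \textit{greedy} step is taken in a group with the smallest $\eff_i$. A \textit{random} step is taken in a group that is chosen uniformly and independently of the past.

\begin{fol}\label{greedy}
Let the starting design have loss $d_0>\varepsilon>0$, and let $T\geq s\,(4/\varepsilon+\ln(d_0/\varepsilon))$. Then the loss after $T$ greedy steps and the expected loss after $T$ random steps are at most $\varepsilon$.
\end{fol}
\begin{proof}
A step in group $i$ lowers the loss by $-\ln\eff_i$. At a design with loss $x$ the average of these $s$ numbers is at least $(2/s)\ln\cosh(x/2)$ by \eqref{main}. Moreover, $2\ln\cosh(x/2)\geq h(x):=x^2/(4+x)$ for $x\geq0$. Indeed, both sides vanish at $0$, and their derivatives satisfy $1-2/(1+\exp x)\geq1-16/(4+x)^2$.

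Let $d_n$ be the (expected) loss after $n$ steps. Since $h$ is convex, $d_n-d_{n+1}\geq h(d_n)/s$. Since $h$ is increasing, $d_T>\varepsilon$ would imply
\begin{equation*}
\frac Ts\leq\sum_{n=0}^{T-1}\frac{d_n-d_{n+1}}{h(d_n)}\leq\int_\varepsilon^{d_0}\frac{\mathrm{d}x}{h(x)}<\frac4\varepsilon+\ln\frac{d_0}{\varepsilon}.\qedhere
\end{equation*}
\end{proof}

\subsection{Bounds for cyclic optimization}

At the end of a cycle each group-design is optimal with respect to a different information matrix. In the next proof we compare all these matrices with one common majorant.

\begin{thm}\label{cyc}
\begin{enumerate}
\item[a)] If one cycle leads from a non-singular $\bxi$ to $\bxi'$, then
\begin{equation}\label{stop}
\loss(\bxi')^2\leq2(s-1)\big(\loss(\bxi)-\loss(\bxi')\big).
\end{equation}
\item[b)] For every $s\geq2$ the factor $2(s-1)$ in \eqref{stop} is best possible, even for $p=2$.
\item[c)] For every non-singular starting design the loss after $k\geq1$ cycles is at most $3(s-1)/(k+1)$.
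\end{enumerate}
\end{thm}
\begin{proof}
a) Let $\mb{H}_0=\mb{J}(\bxi)$, let $\mb{H}_i$ be the information matrix after the step in group $i$, and let $\gamma_i=F(\mb{H}_i)-F(\mb{H}_{i-1})\geq0$. Put $\mb{A}_i=\mb{J}_i(\xi_i')$. By \eqref{conc} and the optimality of the step, $F(\mb{H}_i+t(\mb{J}_i(\zeta)-\mb{A}_i))\leq F(\mb{H}_i)$ for $0\leq t<1$. Differentiation at $t=0$ gives
\begin{equation}\label{foc}
\tr\big(\mb{H}_i^{-1}\mb{J}_i(\zeta)\big)\leq\tr\big(\mb{H}_i^{-1}\mb{A}_i\big),\qquad\zeta\in\Xi_i.
\end{equation}

\textbf{A single step.} Fix $i$ and write $\mb{H}_i=\mb{C}\mb{C}^\top$ and $\mb{H}_{i-1}=\mb{C}\boldsymbol{\Lambda}\mb{C}^\top$ with $\boldsymbol{\Lambda}=\diag(\lambda_1,\dots,\lambda_p)$. For $\zeta=\xi_i$ inequality \eqref{foc} says that $\sum_j\lambda_j\leq p$. Therefore $p\gamma_i=-\sum_j\ln\lambda_j\geq\sum_j(\lambda_j-1-\ln\lambda_j)$. With $x_+=\max(x,0)$ define
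\begin{equation*}
u_i=\frac1p\sum_{j=1}^p(\ln\lambda_j)_+,\qquad v_i=\frac1p\sum_{j=1}^p(1-\lambda_j)_+.
\end{equation*}
The quantity $2(\lambda-1-\ln\lambda)$ is at least $(\ln\lambda)^2$ for $\lambda\geq1$ and at least $(1-\lambda)^2$ for $\lambda\leq1$. Also $(\ln\lambda)_++(1-\lambda)_+\leq1+\lambda/2$. It follows that
\begin{equation}\label{uv}
(u_i+v_i)^2\leq2\gamma_i,\qquad u_i+v_i\leq3/2.
\end{equation}
The matrix $\mb{N}_i=\mb{C}(\boldsymbol{\Lambda}-\I_p)_+\mb{C}^\top\geq0$ satisfies
\begin{equation}\label{ni}
\mb{H}_{i-1}\leq\mb{H}_i+\mb{N}_i,\qquad F(\mb{H}_i+\mb{N}_i)-F(\mb{H}_i)=u_i.
\end{equation}
Further, let $\mb{S}_i=\mb{A}_1+\dots+\mb{A}_i$. Since $0\leq\mb{S}_{i-1}\leq\mb{H}_{i-1}$, the $j$-th diagonal entry $\sigma_j$ of $\mb{C}^{-1}\mb{S}_{i-1}\mb{C}^{-\top}$ lies in $[0,\lambda_j]$. Hence
\begin{equation}\label{si}
\tr\big((\mb{H}_{i-1}^{-1}-\mb{H}_i^{-1})\mb{S}_{i-1}\big)=\sum_{j=1}^p(\lambda_j^{-1}-1)\sigma_j\leq p\,v_i.
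\end{equation}

\textbf{The whole cycle.} Put $\mb{U}_i=\mb{H}_s+\sum_{j>i}\mb{N}_j$. By \eqref{ni} and backward induction, $\mb{U}_1\geq\mb{U}_i\geq\mb{H}_i$ for $i=1,\dots,s$. Lemma~\ref{sub} and \eqref{ni} give $F(\mb{U}_{i-1})-F(\mb{U}_i)\leq u_i$, so that
\begin{equation*}
F(\mb{U}_1)-F(\mb{H}_s)\leq\sum_{i=2}^su_i.
\end{equation*}
From \eqref{foc}, summation by parts, $\mb{S}_s=\mb{H}_s$ and \eqref{si} we obtain
\begin{equation*}
\tr\big(\mb{U}_1^{-1}\mb{J}(\bxi^*)\big)\leq\sum_{i=1}^s\tr\big(\mb{H}_i^{-1}\mb{A}_i\big)=p+\sum_{i=2}^s\tr\big((\mb{H}_{i-1}^{-1}-\mb{H}_i^{-1})\mb{S}_{i-1}\big)\leq p+p\sum_{i=2}^sv_i.
\end{equation*}
Because $\ln x\leq x-1$, this implies $F(\mb{J}(\bxi^*))-F(\mb{U}_1)\leq\sum_{i=2}^sv_i$. Altogether,
\begin{equation}\label{sumuv}
\loss(\bxi')\leq\sum_{i=2}^s(u_i+v_i).
\end{equation}
Now \eqref{stop} follows from \eqref{uv}, the Cauchy--Schwarz inequality and $\sum_{i=1}^s\gamma_i=\loss(\bxi)-\loss(\bxi')$.

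b) For $0<\varepsilon<1$ let $a_i=(1-\varepsilon)^{s-i}$ and $b_i=(1+\varepsilon)^{s-i}$. Then $a_i=a_{i-1}+\varepsilon a_i$ and $b_i=b_{i-1}-\varepsilon b_i$. On $\mathcal{X}_i=\{0,1\}$, with weight $w_i$ at the point $1$, take
\begin{equation*}
\mb{J}_i=c_i\diag\big(w_ia_i,(1-w_i)b_i\big),\qquad c_1=1,\quad c_i=\varepsilon\ \ (1<i<s),\quad c_s=1+\varepsilon.
\end{equation*}
The function $\ln\det\mb{J}$ is strictly concave in $w_i$, and its derivative in $w_i$ vanishes when $\mb{J}=\diag(a_i,b_i)$. The starting weights $(1,0,\dots,0)$ give $\mb{J}=\diag(a_1,b_1)$. The cycle therefore passes through $\mb{H}_i=\diag(a_i,b_i)$ and ends with the weights $(1,\dots,1,\varepsilon/(1+\varepsilon))$ and $\mb{H}_s=\I_2$. It lowers the loss by
\begin{equation*}
-\tfrac12(s-1)\ln(1-\varepsilon^2)=\tfrac12(s-1)\varepsilon^2+O(\varepsilon^4).
\end{equation*}
The weights $(0,1,\dots,1)$ give $\mb{J}=\diag(2-a_1,b_1)$, so the remaining loss is at least $(s-1)\varepsilon+O(\varepsilon^2)$. Let $\varepsilon\to0$.

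c) Let $2(s-1)y_k$ be the loss after $k$ cycles. We show that $y_k\leq3/(2k+2)$. For $k=1$ this follows from \eqref{uv} and \eqref{sumuv}. For $k\geq2$, part a) and the induction hypothesis give
\begin{equation*}
y_k+y_k^2\leq y_{k-1}\leq\frac{3}{2k}\leq\frac{3}{2k+2}+\Big(\frac{3}{2k+2}\Big)^2.\qedhere
\end{equation*}
\end{proof}

Note that the right-hand side of \eqref{stop} can be computed without knowing $\bxi^*$, so it provides a stopping rule. Note also that parts a) and c) remain true if the order of the groups changes from cycle to cycle.

\section{Worst Cases in Multiple-Group RCR Models}

\subsection{Model specification}

In the model of \citet{prus}, group $i$ has $n_i$ units with $m_i$ observations each. The $l$-variate responses are
\begin{equation*}
\mb{Y}_{ijh}=\mb{G}_i(x_{ih})\boldsymbol{\beta}_{ij}+\boldsymbol{\varepsilon}_{ijh},\qquad h=1,\dots,m_i,\quad j=1,\dots,n_i,\quad i=1,\dots,s.
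\end{equation*}
The coefficient vectors $\boldsymbol{\beta}_{ij}$ have unknown mean $\boldsymbol{\beta}_0\in\mathbb{R}^p$ and known covariance matrix $\mb{D}_i\geq0$. The errors have mean zero and known non-singular covariance matrix $\boldsymbol{\Sigma}_i$. All these random vectors are uncorrelated. We take $\mathcal{X}_i$ compact and $\mb{G}_i$ continuous. With the moment matrices $\mb{M}_i=\int\mb{G}_i^\top\boldsymbol{\Sigma}_i^{-1}\mb{G}_i\,\mathrm{d}\xi_i$, the best linear unbiased estimator of $\boldsymbol{\beta}_0$ has covariance matrix $\mb{J}(\bxi)^{-1}$, where
\begin{equation}\label{rcr}
\mb{J}_i(\xi_i)=n_im_i\,\mb{M}_i(\I_p+m_i\mb{D}_i\mb{M}_i)^{-1}.
\end{equation}
For non-singular $\mb{M}_i$ this equals $n_im_i(\mb{M}_i^{-1}+m_i\mb{D}_i)^{-1}$, which is matrix-concave in $\mb{M}_i$ \citep[proof of Lemma~1]{prus}. By continuity \eqref{conc} holds for all designs, and all bounds of Section~2 apply. The two extremal examples of that section are models with $l=1$ and $\mb{D}_i=0$.

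The models of this section are built as follows. Let $\mathcal{X}_i$ be a cube, possibly a single point, and let $\mb{P}_i$ be an affine map from $\mathcal{X}_i$ to the positive definite matrices. Choose $l=p$, $\mb{G}_i=\mb{P}_i^{1/2}$, $\boldsymbol{\Sigma}_i=\I_p$, $\mb{D}_i=0$ and $n_i=m_i=1$. Then all moment matrices are non-singular and $\mb{J}_i(\xi_i)=\mb{P}_i(t_i)$, where $t_i\in\mathcal{X}_i$ is the mean of $\xi_i$. It is therefore enough to specify the maps $\mb{P}_i$ and to follow the means.

For $\mb{r}\in\mathbb{R}^3$ with Euclidean norm $|\mb{r}|\leq1$ we will use
\begin{equation}\label{er}
\mb{E}(\mb{r})=\frac12\begin{pmatrix}0&\mb{r}^\top\\ \mb{r}&0\end{pmatrix},\qquad
-\frac14\ln\det\big(\I_4+\mb{E}(\mb{r})\big)=-\frac14\ln\Big(1-\frac{|\mb{r}|^2}{4}\Big)\geq\frac{|\mb{r}|^2}{16}.
\end{equation}

\subsection{Arbitrary order}

No rule for selecting the groups improves on the rate of Corollary~\ref{greedy}.

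\begin{thm}\label{any}
For all $T\geq s\geq2$ there are a model with $p=l=4\lfloor s/2\rfloor$ and a starting design with loss at most $1$ such that any $T$ steps, in any order, leave a loss of at least $s/(768\,T)$.
\end{thm}
\begin{proof}
We take a direct sum of copies of the classical example of slow alternating projections. Let $s'=\lfloor s/2\rfloor$, $\varepsilon=s'/(8T)$ and $\mb{v}_\pm=(\sqrt{1-\varepsilon},\pm\sqrt\varepsilon,0)^\top$. All matrices are block-diagonal with $s'$ blocks of size $4$. Every group contributes $\I_p/(2s)$. In addition, groups $2b-1$ and $2b$ contribute $(\I_4+2t\mb{E}(\mb{v}_+))/4$ and $(\I_4+2t'\mb{E}(\mb{v}_-))/4$ to block $b$, where $t,t'\in[-1,1]$ are their means. Block $b$ of $\mb{J}$ is then $\I_4+\mb{E}(\mb{r}_b)$ with $\mb{r}_b=(t\mb{v}_++t'\mb{v}_-)/2$, and the maximal determinant is $1$.

Start with $t=1$ and $t'=-1$ in every pair. The loss is $-\frac14\ln(1-\varepsilon/4)<1$. A step minimizes $|\mb{r}_b|$, so it sets either $t=-(1-2\varepsilon)t'$ or $t'=-(1-2\varepsilon)t$. After $T_b$ steps in pair $b$, both $t$ and $-t'$ are at least $(1-2\varepsilon)^{T_b}$. The second coordinate of $\mb{r}_b$ then gives $|\mb{r}_b|^2\geq\varepsilon(1-4\varepsilon T_b)$. Since $\sum_bT_b\leq T$, by \eqref{er} the loss is at least
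\begin{equation*}
\frac{\varepsilon}{16}\Big(1-\frac{4\varepsilon T}{s'}\Big)=\frac{s'}{256\,T}\geq\frac{s}{768\,T}.\qedhere
\end{equation*}
\end{proof}

\subsection{Cyclic order}

For $T=ks$ steps Theorem~\ref{any} gives a loss of order $1/k$. We now show that the cyclic order can lose a further factor $s$. The first construction covers the case in which $k$ is at least of order $s$.

\begin{thm}\label{cone}
For all $s\geq3$ and $k\geq1$ there are a model with $p=l=4$ and a starting design such that the loss after $k$ cycles is at least $\frac1{512}\min\{\frac1{11},\frac{s}{40k}\}$.
\end{thm}
\begin{proof}
Number the groups $0,\dots,s-1$. Put $\varepsilon=\min\{1/11,s/(40k)\}$, $\theta=2\pi/s$ and
\begin{equation*}
\mb{v}_j=\big(\sqrt{1-\varepsilon},\ \sqrt\varepsilon\cos j\theta,\ \sqrt\varepsilon\sin j\theta\big)^\top,\qquad \mb{P}_j(t)=\frac1s\big(\I_4+t\,\mb{E}(\mb{v}_j)\big),\quad t\in[-1,1].
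\end{equation*}
Then $\mb{J}=\I_4+\mb{E}(\mb{r})$ with $\mb{r}=s^{-1}\sum_jt_j\mb{v}_j$, and the loss is at least $|\mb{r}|^2/16$. Let $t_0,\dots,t_{s-1}$ be the starting means and let $t_s,t_{s+1},\dots$ be the means produced by the successive steps. Each step minimizes $|\mb{r}|^2$, which is strictly convex in each mean. Hence any sequence in $[-1,1]$ with
\begin{equation}\label{rec}
\sum_{j=0}^{s-1}(1-\varepsilon+\varepsilon\cos j\theta)\,t_{n-j}=0,\qquad n\geq s,
\end{equation}
is the sequence generated by its first $s$ terms.

Let $\omega=\exp(\mathrm{i}\theta)$ and $\eta=\varepsilon(1-\cos\theta)=\varepsilon\sin\theta\tan(\pi/s)$. The real quadratic equation
\begin{equation}\label{quad}
(z-\omega)(z-\bar\omega)=\eta(z+1)
\end{equation}
has discriminant $\eta^2-4(1-\varepsilon)\sin^2\theta<0$. Its root $z$ in the upper half-plane differs from $\omega$ and satisfies
\begin{equation*}
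|z|^2=1-\eta\geq1-\frac{20\varepsilon}{s^2},\qquad |z-\omega|=\frac{\eta|z+1|}{|z-\bar\omega|}\leq\frac{2\eta}{\sin\theta}=2\varepsilon\tan\frac\pi s\leq\frac{11\varepsilon}{s}.
\end{equation*}
Summing three geometric series, we find
\begin{equation*}
\sum_{j=0}^{s-1}(1-\varepsilon+\varepsilon\cos j\theta)z^{-j}=z(1-z^{-s})\left[\frac{1-\varepsilon}{z-1}+\frac{\varepsilon(z-\cos\theta)}{(z-\omega)(z-\bar\omega)}\right].
\end{equation*}
Over the common denominator the bracket has numerator $(z-\omega)(z-\bar\omega)-\eta(z+1)$, which vanishes by \eqref{quad}. Thus both $t_n=\mathrm{Re}\,z^n$ and $t_n=\mathrm{Im}\,z^n$ solve \eqref{rec}, and both lie in $[-1,1]$.

For these two solutions the vectors $\mb{r}$ after $k$ cycles are the real and the imaginary part of $\mb{R}=s^{-1}\sum_{j=0}^{s-1}z^{ks+j}\mb{v}_j$. Since $|(z\bar\omega)^j-1|\leq j|z-\omega|$, the average of $(z\bar\omega)^j$ over $j=0,\dots,s-1$ differs from $1$ by at most $11\varepsilon/2\leq1/2$. Consequently
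\begin{equation*}
|\mb{R}|^2\geq\frac12|R_2-\mathrm{i}R_3|^2=\frac\varepsilon2|z|^{2ks}\Big|\frac1s\sum_{j=0}^{s-1}(z\bar\omega)^j\Big|^2\geq\frac\varepsilon8\Big(1-\frac{20\varepsilon k}{s}\Big)\geq\frac{\varepsilon}{16}.
\end{equation*}
One of the two solutions therefore has $|\mb{r}|^2\geq\varepsilon/32$.
\end{proof}

If $k$ is small compared with $s$, we need very inefficient designs that survive many steps. We will let the groups pass a shortage of information from one set of parameters to a slightly smaller set, in portions so small that each step gains very little. The next lemma provides the portions. Let $\psi(x)=-\ln(1-x^2)$.

\begin{lem}\label{portions}
Let $s\geq128k$. There are $\rho\in(0,1)$ with $\psi(\rho)\geq\lfloor s/4\rfloor/(16k)$, an integer $s'\leq s/2$, and numbers $\rho=x_0>x_1>\dots>x_{s'}=0$ and $0=y_0\leq y_1\leq\dots\leq y_{s'}=\rho$ such that
\begin{equation}\label{port}
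(4k-1)(y_j-y_{j-1})\,\psi'(y_j)\leq4k\,(x_{j-1}-x_j)\,\psi'(x_j),\qquad j=1,\dots,s'.
\end{equation}
\end{lem}
\begin{proof}
Let $g=\lfloor s/4\rfloor$, $h=1/(16k)$, $z_j=\tanh(jh)$ for $j=0,\dots,g$, and $\rho=z_g$. As $gh\geq2$, we have $\ln\cosh(gh)\geq gh-\ln2\geq gh/2$. Hence $\psi(\rho)=2\ln\cosh(gh)\geq gh$ and
\begin{equation*}
\frac1g\sum_{j=1}^gz_j\geq\frac1{gh}\int_0^{gh}\tanh u\,\mathrm{d}u\geq\frac12.
\end{equation*}
Define step functions by $\psi'_-=\psi'(z_{j-1})$ and $\psi'_+=\psi'(z_j)$ on the cell $(z_{j-1},z_j)$. We have $\psi'(\tanh u)=\sinh2u$ and $z_j-z_{j-1}=\sinh h/(\cosh(jh)\cosh((j-1)h))$. By the addition formulas, the integrals of $\psi'_-$ and $\psi'_+$ over $[0,\rho]$ are
\begin{equation*}
I_-=\sinh(2h)\sum_{j=1}^g(z_j-\tanh h),\qquad I_+=\sinh(2h)\sum_{j=1}^g(z_{j-1}+\tanh h).
\end{equation*}
Therefore $I_+/I_-\leq(1+2h)/(1-2h)\leq4k/(4k-1)$.

For $\alpha\in[0,1]$ define $x(\alpha)\in[z_1,\rho]$ and $y(\alpha)\in[0,\rho]$ by
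\begin{equation*}
\int_{x(\alpha)}^\rho\psi'_-=\alpha I_-,\qquad\int_0^{y(\alpha)}\psi'_+=\alpha I_+.
\end{equation*}
Both functions are continuous and strictly monotone. Let $0=\alpha_0<\dots<\alpha_{s'-1}=1$ be the values at which $x(\alpha)$ or $y(\alpha)$ is a grid point. At most $2g-3$ of them lie in $(0,1)$, so $s'\leq2g-1\leq s/2$. Put $x_j=x(\alpha_j)$ and $y_j=y(\alpha_j)$ for $j<s'$, and $x_{s'}=0$, $y_{s'}=\rho$. For $1\leq j<s'$ each of the intervals $(x_j,x_{j-1})$ and $(y_{j-1},y_j)$ lies in one cell. Since $\psi'$ is increasing,
\begin{equation*}
(x_{j-1}-x_j)\psi'(x_j)\geq(\alpha_j-\alpha_{j-1})I_-,\qquad(y_j-y_{j-1})\psi'(y_j)\leq(\alpha_j-\alpha_{j-1})I_+,
\end{equation*}
which gives \eqref{port}. For $j=s'$ both sides of \eqref{port} vanish.
\end{proof}

\begin{thm}\label{chain}
For all $k\geq1$ and $s\geq128k$ there are a model with $p=l=4k(4k+1)$ and a starting design such that the loss after $k$ cycles is at least $s/(1100\,k)$.
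\end{thm}
\begin{proof}
\textbf{The model.} With the numbers of Lemma~\ref{portions} put $a_j=x_{j-1}-x_j>0$ and $c_j=y_j-y_{j-1}\geq0$. Both sequences sum to $\rho$. We use variables $t_{bj}\in[-1,1]$, $b=1,\dots,4k$, $j=1,\dots,s'$, and constants $t_{0j}=1$. The mean of group $j$ consists of the $t_{bj}$ with odd $b$, and that of group $s'+j$ consists of the $t_{bj}$ with even $b$. The remaining groups have one-point regions. Let
\begin{equation*}
u_b=\frac12\sum_{j=1}^{s'}(a_jt_{bj}-c_jt_{b-1,j}),\qquad\nu_b=4k+1-b,
\end{equation*}
and let $\mb{J}$ be diagonal with $\nu_b$ entries $1+u_b$ and $\nu_b$ entries $1-u_b$ for $b=1,\dots,4k$. In the decomposition
\begin{equation*}
1\pm u_b=(1-\rho)+\sum_j\frac{a_j}2(1\pm t_{bj})+\sum_j\frac{c_j}2(1\mp t_{b-1,j})
\end{equation*}
we assign each term containing a variable to the group of that variable, and we share the other terms equally among all groups. This defines positive definite affine maps $\mb{P}_i$. If all variables equal $1$, then all $u_b$ vanish. Hence the loss is
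\begin{equation}\label{chainloss}
\frac1p\sum_{b=1}^{4k}\nu_b\,\psi(u_b).
\end{equation}

\textbf{The steps.} We say that a design is in state $f$ if $t_{bj}=\tau_b\in\{-1,1\}$ for all $b$ and $j$, where $\tau_0=1$, and if the indices $b\geq1$ with $\tau_b\neq\tau_{b-1}$ are exactly $f,f+2,f+4,\dots$ (up to $4k$). Then $|u_b|=\rho$ for these indices and $u_b=0$ for the others. We claim that the $s'$ steps in the groups whose indices $b$ have the parity of $f$ lead from state $f$ to state $f+1$.

The variable $t_{bj}$ enters only $u_b$ and $u_{b+1}$. A step thus minimizes \eqref{chainloss} separately for each $b$ of this parity, and the function to be minimized is strictly convex in $t_{bj}$. If $b<f$, then $u_b=u_{b+1}=0$ and $t_{bj}$ does not change. Let $b\geq f$, and suppose that $t_{b1},\dots,t_{b,j-1}$ have already changed sign. Writing $t_{bj}=\tau_b(1-2\alpha)$, the $j$-th step minimizes
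\begin{equation*}
\nu_b\,\psi(x_{j-1}-\alpha a_j)+\nu_{b+1}\,\psi(y_{j-1}+\alpha c_j),\qquad0\leq\alpha\leq1,
\end{equation*}
where $\nu_{4k+1}=0$. Since $\nu_{b+1}/\nu_b\leq(4k-1)/(4k)$, the derivative at $\alpha=1$ is non-positive by \eqref{port}. So $t_{bj}$ changes sign as well. After the $s'$ steps exactly $\tau_f,\tau_{f+2},\dots$ have been reversed, which proves the claim.

\textbf{The final loss.} We start in state $1$ and reach state $2k+1$ after $k$ cycles. As $\nu_{2k+1}+\nu_{2k+3}+\dots+\nu_{4k-1}=k(k+1)$, the loss is then
\begin{equation*}
\frac{k(k+1)}{4k(4k+1)}\,\psi(\rho)\geq\frac{\lfloor s/4\rfloor}{256\,k}\geq\frac{s}{1100\,k}.\qedhere
\end{equation*}
\end{proof}

\begin{fol}\label{rate}
Let $e(s,k)$ be the infimum of the \textit{D}-efficiency after $k$ cycles over all RCR models with $s$ groups, of any dimensions $p$ and $l$, and all non-singular starting designs. Then
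\begin{equation*}
\exp(-3s/k)\leq e(s,k)\leq\exp(-10^{-6}s/k)\qquad\text{for all }s\geq2,\ k\geq1.
\end{equation*}
\end{fol}
\begin{proof}
The first inequality follows from Theorem~\ref{cyc}~c). For the second we use Theorem~\ref{any} with $T=2k$ if $s=2$, and Theorem~\ref{chain} if $s\geq128k$. If $3\leq s<128k$, Theorem~\ref{cone} gives a loss of at least $s/(512\cdot11\cdot128\,k)$.
\end{proof}

\begin{bem}
The choice $\mb{D}_i=0$ is not essential. For $\mb{D}_i=d\,\I_p$ the determinant is a continuous function of $d$ and the means, and for $d=0$ the maximizing mean is unique in every step. The means after finitely many steps therefore converge as $d\to0$. Hence Theorems~\ref{any}--\ref{chain} hold with positive definite $\mb{D}_i$ if the bounds are multiplied by any factor smaller than $1$.
\end{bem}

\subsection{Other design criteria}

Consider $\phi_q(\bxi)=(\tr\mb{J}(\bxi)^{-q})^{1/q}$ for $0<q<\infty$. The case $q=1$ is the \textit{A}-criterion. In the model below $\phi_q$ is convex and differentiable, so the equivalence theorems of \citet{prus} apply. Nevertheless, Theorems~\ref{prod} and~\ref{cyc} have no counterparts.

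\begin{thm}\label{other}
Let $0<q<\infty$, $0<\eta<1$ and $T\geq1$. There are a model with $s=p=l=2$, in which all moment matrices are non-singular, and a design $\bxi$ with the following property. If $\bxi'$ arises from $\bxi$ by at most $T$ changes of a single group-design, none of which increases $\phi_q$, then
\begin{equation*}
\phi_q(\bxi')\geq(1-\eta)\,\phi_q(\bxi)\qquad\text{and}\qquad\min\phi_q\leq\eta\,\phi_q(\bxi').
\end{equation*}
\end{thm}
\begin{proof}
Let $K=2/\eta$, $\tau>0$, $\mb{f}_1=(1,1)^\top$, $\mb{f}_2=(1,-1)^\top$ and
\begin{equation*}
\mb{P}_i(t_i)=\diag(1-t_i,\tau)+Kt_i\,\mb{f}_i\mb{f}_i^\top,\qquad t_i\in[0,1].
\end{equation*}
With $a_i=Kt_i+\tau$, the reciprocal of the first diagonal entry of $(\mb{P}_1+\mb{P}_2)^{-1}$ is
\begin{equation*}
C(t_1,t_2)=2-t_1-t_2-2\tau+\frac{4a_1a_2}{a_1+a_2}.
\end{equation*}
Thus $C(0,0)=2$, $C(1,1)=2K$ and $C\leq2+K(t_1+t_2)$. We use the model given by $\mb{S}\mb{P}_i\mb{S}$ with $\mb{S}=\diag(1,\sigma)$. As $\sigma\to\infty$, the matrix $\mb{J}^{-1}$ converges to $\diag(1/C,0)$ uniformly on $[0,1]^2$. Given $\tau$, we can therefore choose $\sigma$ such that $|1/\phi_q-C|\leq\tau/2$ everywhere.

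Let $\bxi$ have the means $(0,0)$. Every design that is at least as good satisfies $C\geq2-\tau$. Because $a_1a_2/(a_1+a_2)\leq\min(a_1,a_2)$, this implies
\begin{equation*}
\max(t_1,t_2)\leq4K\min(t_1,t_2)+3\tau.
\end{equation*}
Each change leaves one mean fixed. After at most $T$ changes we thus have $\max(t_1,t_2)\leq3\tau\sum_{j<T}(4K)^j\leq\tau(4K)^T$. It follows that
\begin{equation*}
2-\frac\tau2\leq\frac1{\phi_q(\bxi)}\leq\frac1{\phi_q(\bxi')}\leq2+\frac\tau2+2K\tau(4K)^T,\qquad\frac1{\min\phi_q}\geq2K-\frac\tau2.
\end{equation*}
Both assertions hold for sufficiently small $\tau$.
\end{proof}

In particular, both group-wise \textit{A}-efficiencies can be arbitrarily close to $1$ while the joint \textit{A}-efficiency is arbitrarily close to $0$.

\section{Example: Straight Line Regression with Random Intercept}

For large $k$ the rate $s/k$ needs no specially constructed model. We take the random intercept model of \citet[Section~4.1]{prus} with $s\geq3$ identical groups: $l=1$, $\mb{G}_i(x)=(1,x)$, $\mathcal{X}_i=[0,1]$, $\Sigma_i=1$, $\mb{D}_i=\diag(d,0)$ with $d>0$, $m_i=m$ and $n_1=\dots=n_s$.

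\begin{thm}\label{line}
Let group $i$ start with weight $\frac12+\frac14\sin(2\pi i/s)$ at the point $1$ and the remaining weight at $0$. After $k\leq s/(158\,md\,(1+smd))$ cycles the loss is at least $md/(32(1+md))$. In particular, if $k\geq s^2$ and $d=s/(160\,km)$, the loss after $k$ cycles is at least $s/(5200\,k)$.
\end{thm}
\begin{proof}
Let $\mu_i$ and $\mu_i'$ be the first and second moments of $\xi_i$, and let $\vartheta=1/(1+md)$. By \eqref{rcr},
\begin{equation*}
\mb{J}_i=n_im\begin{pmatrix}\vartheta&\vartheta\mu_i\\ \vartheta\mu_i&\mu_i'-(1-\vartheta)\mu_i^2\end{pmatrix}.
\end{equation*}
The determinant of $\mb{J}$ is strictly increasing in $\mu_i'$. We have $\mu_i'\leq\mu_i$, with equality exactly for designs on $\{0,1\}$. So the optimal designs and all designs produced by steps are supported on $\{0,1\}$. For such designs put $t_i=2\mu_i-1$ and $\kappa=smd$. Then
\begin{equation*}
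\det\mb{J}=\frac{(n_1ms)^2\vartheta}{4}\Big(1-\frac{Q}{s(s+\kappa)}\Big),\qquad Q=\kappa\sum_{i=1}^st_i^2+\Big(\sum_{i=1}^st_i\Big)^2.
\end{equation*}
The optimum has $Q=0$, and the loss is at least $Q/(2s(s+\kappa))$. At the start $t_i=\frac12\sin(2\pi i/s)$ and $Q=\kappa s/8$.

Let $t_{s+1},t_{s+2},\dots$ be the values obtained by minimizing $Q$ cyclically without constraints. They satisfy $\kappa t_n+\sum_{j=0}^{s-1}t_{n-j}=0$ for $n>s$. By the choice of the start this also holds for $n=s$. Subtracting consecutive equations gives
\begin{equation}\label{avg}
t_n=\frac{\kappa\,t_{n-1}+t_{n-s}}{1+\kappa},\qquad n>s.
\end{equation}
This is a convex combination, so $|t_n|\leq1/2$ for all $n$ and the constraints $|t_n|\leq1$ are never active. The differences $t_n-t_{n-1}$ satisfy \eqref{avg} for $n\geq s+2$. For $2\leq n\leq s+1$ they are at most $\pi/s$ in absolute value, where we use $t_s=0$ and $t_{s+1}=t_1/(1+\kappa)$. Hence this bound holds for all $n\geq2$, and by \eqref{avg}
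\begin{equation*}
|t_n-t_{n-s}|=\kappa|t_n-t_{n-1}|\leq\pi\kappa/s.
\end{equation*}
The step that replaces $t_{n-s}$ by $t_n$ lowers $Q$ by $(1+\kappa)(t_n-t_{n-s})^2$. Since $16\pi^2<158$, after $k\leq s^2/(158\,\kappa(1+\kappa))$ cycles
\begin{equation*}
Q\geq\frac{\kappa s}8-\frac{k\pi^2\kappa^2(1+\kappa)}{s}\geq\frac{\kappa s}{16}.
\end{equation*}
This proves the first statement. In the second we have $smd\leq1/160$, so the condition on $k$ is met and $32\cdot160\,(1+md)\leq5200$.
\end{proof}

The form $Q$ has equal diagonal entries and equal off-diagonal entries. Up to scaling it is the hard example of \citet{sunye} for cyclic coordinate descent, which thus arises from a random intercept with small variance. We have used the averaging identity \eqref{avg} in place of their spectral analysis, because it also keeps the design weights admissible.

\section{Discussion}

We have quantified the passage from group-wise to joint optimality of approximate designs. For the \textit{D}-criterion with concave group contributions it is stable uniformly over all models. Theorem~\ref{prod} gives the exact bound in terms of the product of the group-wise efficiencies, and Theorem~\ref{cyc} gives a stopping rule with the best constant. The worst-case loss after $k$ cycles is of order $s/k$. The same number of greedy or random steps, from a start with bounded loss, leaves a worst-case (expected) loss of order $1/k$. For the \textit{A}-criterion, and hence for the class of linear criteria, any guarantee must depend on the model or on the starting design.

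We counted exact one-design optimizations and did not count their cost or the cost of selecting a greedy step. Random steps need no such selection. The constants in Corollary~\ref{rate} are far apart, and we have not determined the best ones. The dimension in Theorem~\ref{chain} grows with $k$, so the worst case for fixed $p$ and $1\ll k\ll s$ remains open. It would also be of interest to know whether a new random permutation of the groups in each cycle removes the factor $s$, and what group-wise optimality guarantees for exact designs.

\end{document}
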